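# A Short Stability Proof for Adaptive Control with Contraction Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs in direct adaptive control usually end with Barbalat's lemma. For controllers built on contraction metrics, this step calls for bounds on the closed-loop signals and on a second derivative of the Lyapunov function. This work proves the matched-uncertainty theorem of Lopez and Slotine without that step. A single upper bound on the derivative of the Riemannian energy yields two monotone functions, and convergence follows by subtracting them. As in the original argument, the metric is uniformly bounded, the desired trajectory is bounded, and closed-loop solutions are taken to exist. The input need not be bounded or continuous, and minimizing geodesics need not be unique. Extended matched uncertainty is treated for strong parameter-dependent metrics and bounded desired trajectories that are feasible for the estimated model. There the argument gives local convergence, and global convergence if the metric satisfies an additional identity. Two examples show that global convergence can fail without the identity.

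## I. Introduction

Contraction analysis [2] establishes convergence by studying neighboring trajectories. Control contraction metrics (CCMs) [3] turn this idea into a design method, with the Riemannian energy $E$ between the actual and desired states acting as a control Lyapunov function. Lopez and Slotine [1] added parameter adaptation. Their main theorem [1, Theorem 2] states that a CCM controller and a gradient adaptation law achieve asymptotic tracking under matched uncertainty. They also give a robust variant and an extension to uncertainty one derivative away from the input.

The proof in [1] passes through an invariance lemma for the metric, an auxiliary filter, a virtual system, the comparison lemma, and Barbalat's lemma. The shortest later argument known to me is that of [4, Theorem 2], specialized to matched uncertainty; see also [5, Corollary 1]. It adds the squared parameter error to $E$ and obtains a function $V$ with $\dot V\le-2\lambda E$. It then differentiates again, bounds the resulting terms, deduces uniform continuity, and applies Barbalat's lemma. This second stage involves the velocities of the plant and of the desired trajectory, and hence both inputs.

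Alternatives to Barbalat's lemma are well known. In particular, the device of differentiating a power of the error appears in work of Tao [6] and of Farkas and Wegner [7], under two-sided conditions on the derivative. A one-sided form is used below. Neither that calculus fact nor the function $V$ is claimed as new.

**Statement of contributions:** This work removes the second stage of the proof. The inequality that gives $\dot V\le-2\lambda E$ already gives $\dot E\le C$, so $V$ and $E^2+(C/\lambda)V$ are both nonincreasing and $E$ converges. This proves [1, Theorem 2] for all initial conditions, under the hypotheses used in [1]: a uniformly bounded metric, a bounded desired trajectory, and existence of solutions. The required properties of the energy and of the CCM controller are derived from the geodesic equation, and no lemma of [1] or [3] is assumed. The robust variant follows as a corollary. For extended matched uncertainty, with a strong metric and a bounded desired trajectory feasible for the estimated model, the result is proved locally. It is proved globally only under the identity asserted in [1, Lemma 3], which is shown not to follow from the other hypotheses.

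All statements about [1] refer to its arXiv version.

## II. Problem Formulation & Preliminaries

The plant is
$$\dot x=f(x)-\Delta(x)^\top\theta+B(x)u, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $\theta\in\mathbb R^p$ is constant and unknown. The drift $f$ and the columns $b_i$ of $B$ are smooth. The estimate of $\theta$ is $\hat\theta$, its error is $\tilde\theta=\hat\theta-\theta$, and the adaptation gain $\Gamma$ is diagonal and positive definite. A *solution* is a locally absolutely continuous curve that satisfies the closed-loop equations almost everywhere. Differential inequalities in time are understood in the same sense.

A smooth metric $M(x,t)$ is *uniformly bounded* if $\underline\alpha I\preceq M\preceq\overline\alpha I$ for positive constants $\underline\alpha,\overline\alpha$. Let $E$ be the least energy $\int_0^1c_s^\top M(c,t)c_s\,ds$ of a curve $c$ from $x_d$ to $x$. By the Hopf–Rinow theorem [8], the minimum is attained by a geodesic $\gamma$, and $\gamma_s^\top M\gamma_s=E$ for all $s$. Hence
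$$\underline\alpha\|x-x_d\|^2\le E\le\overline\alpha\|x-x_d\|^2,\qquad \underline\alpha\|\gamma_s\|^2\le E. \tag{2}$$
If there are several minimizing geodesics, the controller may use any one of them at each instant. Set
$$\mu(s)=M(\gamma(s),t)\gamma_s(s),\qquad y=B(x)^\top\mu(1).$$
The geodesic equation reads $2\,d\mu_j/ds=\gamma_s^\top(\partial M/\partial x_j)\gamma_s$. With $\partial_vM=\sum_jv_j\,\partial M/\partial x_j$, it gives, for every $C^1$ function $v(s)$,
$$\frac{d}{ds}\big(2\mu^\top v\big)=2\gamma_s^\top Mv_s+\gamma_s^\top(\partial_vM)\gamma_s. \tag{3}$$

**Lemma 1.** *Let $M$ be uniformly bounded and let $x(t)$, $x_d(t)$ be locally absolutely continuous. Then so is $E$, and for almost every $t$ and every minimizing geodesic,*
$$\dot E=2\mu(1)^\top\dot x-2\mu(0)^\top\dot x_d+\int_0^1\gamma_s^\top(\partial_tM)\gamma_s\,ds. \tag{4}$$

*Proof.* See Appendix.

*Remark 1.* Equation (4) is the first variation formula, which [1] takes as a preliminary. It is proved here only to cover points where $E$ is not smooth. Such points are handled with Dini derivatives in [9].

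## III. Review of Contraction Metrics

The nominal system is $\dot x=f(x)+B(x)u$, and the desired pair $(x_d,u_d)$ is one of its trajectories. For a vector field $g$, write $L_gM=\partial_gM+\frac{\partial g}{\partial x}^{\!\top}M+M\frac{\partial g}{\partial x}$. The *strong CCM conditions* [3] with rate $\lambda>0$ are
$$\delta^\top MB=0\ \Longrightarrow\ \delta^\top(\partial_tM+L_fM+2\lambda M)\delta\le0,\qquad L_{b_i}M=0\quad(i=1,\dots,m). \tag{5}$$

**Definition 1** (cf. [3], [10]). A *CCM controller* is any choice of $u_{ccm}$ satisfying
$$2\mu(1)^\top\big[f(x)+B(x)u_{ccm}\big]-2\mu(0)^\top\big[f(x_d)+B(x_d)u_d\big]+\int_0^1\gamma_s^\top(\partial_tM)\gamma_s\,ds\le-2\lambda E. \tag{6}$$

Two controllers appear in [1]. The *min-norm controller* is the solution of (6) nearest to $u_d$. The *path-integral controller* starts from a differential feedback $\delta_u(x,\delta,u,t)$ with
$$\delta^\top\Big(\partial_tM+L_fM+\sum_iu_iL_{b_i}M\Big)\delta+2\delta^\top MB\delta_u\le-2\lambda\,\delta^\top M\delta. \tag{7}$$
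It solves $w_s=\delta_u(\gamma,\gamma_s,w,t)$ with $w(0)=u_d$ and applies $w(1)$.

**Lemma 2.** *Let $M$ be uniformly bounded.*

*(a) If (5) holds, then $B(\gamma(s))^\top\mu(s)=y$ for all $s$, and (6) has a solution.*

*(b) Whenever the path-integral controller is defined, it satisfies (6), whether or not (5) holds.*

*Proof.* See Appendix.

*Remark 2.* The first claim in (a) is the classical Clairaut–Noether conservation law. It shows that a controller exists without constructing or integrating a differential feedback. Under the weaker metric condition of [3] alone, a controller need not exist [11]. The proof in [1] assumes (5), and Definition 1 also covers every weaker metric whose controller is defined.

## IV. Adaptive Control with Contraction Metrics

### A. Overview

The matched case is treated first, followed by its robust variant and the extended matched case. Each uses the function
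$$V=E+\tilde\theta^\top\Gamma^{-1}\tilde\theta .$$

### B. Matched Uncertainty

**Assumption 1.** $\Delta(x)^\top=B(x)\varphi(x)^\top$, where $\varphi(x)\in\mathbb R^{p\times m}$ is bounded on bounded sets.

**Assumption 2.** $M$ is uniformly bounded and $u_{ccm}$ is a CCM controller for the nominal system. By Lemma 2, such a controller exists for every uniformly bounded metric satisfying (5).

**Theorem 1** ([1, Theorem 2]). *Let Assumptions 1 and 2 hold, let $x_d$ be bounded, and apply*
$$u=u_{ccm}+\varphi(x)^\top\hat\theta,\qquad \dot{\hat\theta}=-\Gamma\varphi(x)B(x)^\top M(\gamma(1),t)\gamma_s(1). \tag{8}$$
*Then $V$ is nonincreasing along every solution. In particular, the errors $(x-x_d,\tilde\theta)$ are bounded and their zero value is Lyapunov stable. Along every solution on $[0,\infty)$, $x(t)-x_d(t)\to0$.*

*Proof.* See Appendix.

*Remark 3.* This is the meaning of asymptotic stability in [1]; convergence of $\hat\theta$ to $\theta$ is not asserted. The bounds on $x_d$ and $\varphi$ are absent from the statement in [1] but are used in its proof. Existence of solutions is presupposed there as it is here. The bound on $V$ excludes finite escape, so Peano's theorem supplies solutions on $[0,\infty)$ whenever the closed-loop equations are continuous.

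Nonlinear damping [12] bounds the transient. It also makes the bound on $x_d$ unnecessary.

**Corollary 1** (cf. [1, Theorem 3]). *Let Assumptions 1 and 2 hold. Add $-\kappa y_i\|\varphi_i(x)\|^2$ to the $i$th input in (8), where $\kappa>0$ and $\varphi_i$ is the $i$th column of $\varphi$. Then the conclusions of Theorem 1 hold even for unbounded $x_d$, and*
$$E(t)\le e^{-2\lambda t}E(0)+\frac{m\bar\theta^{\,2}}{4\lambda\kappa}\big(1-e^{-2\lambda t}\big),\qquad \bar\theta^{\,2}:=\sup_t\|\tilde\theta\|^2\le\|\Gamma\|V(0). \tag{9}$$

*Proof.* See Appendix.

*Remark 4.* Suppose $\theta$ and $\hat\theta(0)$ lie in a known box. Freeze $\hat\theta_i$ whenever it is on or beyond a face and its rate points outward. This deletes a nonnegative term from $\dot V$, so Theorem 1 and Corollary 1 remain valid. The estimate then stays in the box, and $\bar\theta$ is at most the diameter of the box, which is the constant used in [1].

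### C. Extended Matched Uncertainty

Now let $\Delta=\varrho$ be smooth, with its $i$th row in the span of $ad_fb_{k(i)}$. Let $r_i(x)$ denote the row vector $[\partial\varrho_i/\partial x_1\ \cdots\ 0]$ of [1, Eq. (14)]. Only the continuity of $r_i$ is used below.

**Assumption 3.** The metric $M(x,\vartheta,t)$ is smooth. For each $\vartheta\in\mathbb R^p$ it satisfies (5) with drift $f-\varrho^\top\vartheta$ and a common rate $\lambda$. The constants $\underline\alpha,\overline\alpha$ can be chosen uniformly for $\vartheta$ in bounded sets. The derivative $\partial M/\partial\vartheta$ is bounded on bounded sets of $(x,\vartheta)$, uniformly in $t$, which is automatic for a time-invariant metric.

**Assumption 4.** The desired trajectory is bounded and feasible for the estimated model:
$$\dot x_d=f(x_d)-\varrho(x_d)^\top\hat\theta+B(x_d)u_d .$$

Feasibility ensures that a CCM controller for the current estimate exists; see also [4, Remark 3]. The quantities $E$, $\gamma$, $\mu$ and $u_{ccm}$ are now computed from the metric and drift at $\vartheta=\hat\theta$. With $e_k$ the $k$th coordinate vector of $\mathbb R^m$, the controller of [1, Theorem 4] is
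$$u=u_{ccm}+\sum_{i=1}^p\dot{\hat\theta}_i\,\ell_i\,e_{k(i)},\qquad \ell_i=\int_0^1r_i(\gamma)\gamma_s\,ds,\qquad \dot{\hat\theta}=-\Gamma\varrho(x)\mu(1). \tag{10}$$

**Theorem 2.** *Let Assumptions 3 and 4 hold and apply (10).*

*(a) The conclusions of Theorem 1 hold for all solutions with $V(0)<\varepsilon$. Here $\varepsilon>0$ depends only on the plant, the metric, $\Gamma$, and the bound on $x_d$.*

*(b) They hold for all solutions if, in addition,*
$$\frac{\partial M}{\partial\vartheta_i}=-Mb_{k(i)}r_i-\big(Mb_{k(i)}r_i\big)^\top,\qquad i=1,\dots,p. \tag{11}$$

*Proof.* See Appendix.

*Remark 5.* The metric in the numerical example of [1] satisfies (11), and [1, Lemma 3] asserts that every parameter-dependent contraction metric does. This cannot be true. Multiplying $M$ by a smooth nonconstant function of $\vartheta$ with values in $[1,2]$ preserves Assumption 3 and destroys (11). The next section shows that the global conclusion itself can fail.

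## V. Illustrative Examples

Both examples satisfy Assumptions 3 and 4, and use (10) with the min-norm controller, $\Gamma=I$ and $\lambda=1/2$. The metrics do not depend on $x$, so geodesics are line segments and $\gamma_s=x-x_d$.

**Example 1 (metric bounded uniformly in the parameter).** Let $x=(\xi,\eta)\in\mathbb R^2\times\mathbb R^2$ and
$$\dot\xi=-\xi+\eta-\theta,\qquad\dot\eta=u .$$
The extended matching condition holds, and $r_i=0$. Every metric $M=\operatorname{diag}(N(\vartheta),I)$ with $N\succ0$ satisfies (5).

Let $J$ be the rotation by $\pi/2$. For $\|\vartheta\|=1$, let $N(\vartheta)$ have the matrix $\left[\begin{smallmatrix}1&1\\1&3\end{smallmatrix}\right]$ in the basis $(\vartheta,J\vartheta)$. Extend $N$ smoothly by convex interpolation so that it equals $I$ outside an annulus. Take $\theta=0$ and
$$x=0,\qquad\eta_d=u_d=0,\qquad\hat\theta=(\cos t,\sin t),\qquad\xi_d=\tfrac12(J\hat\theta-\hat\theta).$$
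Then $\dot\xi_d=-\xi_d-\hat\theta$, as Assumption 4 requires. Since $y=0$, the input is $u=0$. The adaptation law holds because $N(\hat\theta)\xi_d=J\hat\theta$. This is therefore a closed-loop solution, yet $\|x-x_d\|=1/\sqrt2$ for all time.

**Example 2 (fixed setpoint).** Let $\dot x_1=x_2-\theta x_1$ and $\dot x_2=u$, with $x_d=0$, $u_d=0$ and $r=[1\ \ 0]$. Condition (5) reduces to the linear inequality $M_{12}\ge(\tfrac12-\vartheta)M_{22}$. It is satisfied by the positive definite matrices
$$\begin{bmatrix}1+(1-\vartheta)^2&1-\vartheta\\1-\vartheta&1\end{bmatrix}\ \ (\vartheta\le4),\qquad\begin{bmatrix}1&-2\\-2&2\vartheta-1\end{bmatrix}\ \ (\vartheta\ge3).$$
Join them by a smooth convex combination on $[3,4]$.

Take $\theta=1$, $x=(1,1)$ and $\hat\theta=4+t$. Then $\mu=(-1,\,2\hat\theta-3)$ and $E=2\hat\theta-4$, so (6) reduces to $u_{ccm}\le-1$. Thus $u_{ccm}=-1$, while (10) gives $\dot{\hat\theta}=1$, $\ell=1$ and $u=0$. The plant remains at $(1,1)$ and the estimate diverges.

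## VI. Discussion

Given the first variation formula and a CCM controller, Theorem 1 follows from one differential inequality and the convergence of bounded monotone functions. The filter, virtual system, invariance lemma and comparison lemma of [1] are not needed. Neither are the second differentiation, the velocity bounds, the uniform continuity argument and Barbalat's lemma used in [4].

The proof is shorter because it asks only that $E$ cannot rise quickly. Whatever the nominal controller does, it contributes at most $-2\lambda E$ to $\dot E$, so its size never has to be estimated. Only the parameter error can raise $E$, and $V$ bounds that contribution.

Existence of solutions for discontinuous feedback is not addressed here. For extended matched uncertainty, Section V shows that a global result needs a further hypothesis such as (11), or a different controller.

## Appendix

*Proof of Lemma 1.* The argument uses a standard upper support function. Fix $z=(x_d,x,t)$ and a minimizing geodesic $\gamma$. For $z'=(x_d',x',t')$, let $F(z')$ be the energy in the metric $M(\cdot,t')$ of the curve
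$$\gamma(s)+(1-s)(x_d'-x_d)+s(x'-x).$$
Then $F$ is smooth, $F\ge E$, and $F(z)=E(z)$.

For $z$ in a fixed ball, (2) bounds $\gamma$ and $\gamma_s$. So $F$ has a Lipschitz constant $K$ on that ball, independent of $z$ and $\gamma$, and
$$E(z')-E(z)\le F(z')-F(z)\le K\|z'-z\|.$$
By symmetry $E$ is locally Lipschitz, and hence locally absolutely continuous along $z(t)$.

Take a time $t>0$ at which $z$ and $E$ are differentiable, and form $F$ at $z(t)$. Along the trajectory, $F-E$ has a minimum at this time, so
$$\dot E=\dot F=\int_0^1\Big[2\gamma_s^\top Mv_s+\gamma_s^\top(\partial_vM+\partial_tM)\gamma_s\Big]ds,\qquad v=(1-s)\dot x_d+s\dot x .$$
Applying (3) gives (4). ∎

*Proof of Lemma 2.* For $v=g(\gamma)$, the right side of (3) is $\gamma_s^\top(L_gM)\gamma_s$.

(a) Taking $g=b_i$ shows that $b_i(\gamma)^\top\mu$ is constant in $s$. If $y\ne0$, then (6) is solvable, because its left side is affine in $u_{ccm}$ with gradient $2y$. If $y=0$, then $\gamma_s^\top MB=0$ along the whole geodesic, and both inputs drop out of (6). Taking $g=f$ and using (5), the left side of (6) equals
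$$\int_0^1\gamma_s^\top(\partial_tM+L_fM)\gamma_s\,ds\le-2\lambda E .$$

(b) Take $v=f(\gamma)+B(\gamma)w$ in (3) and add $\gamma_s^\top(\partial_tM)\gamma_s$ to both sides. The right side becomes the left side of (7) at $(x,\delta,u)=(\gamma,\gamma_s,w)$, which is at most $-2\lambda E$. Integrating over $[0,1]$ gives (6). ∎

*Proof of Theorem 1.* The closed loop is $\dot x=f+Bu_{ccm}+B\varphi^\top\tilde\theta$, so (4) and (6) give
$$\dot E\le-2\lambda E+2y^\top\varphi(x)^\top\tilde\theta. \tag{12}$$
By (8), the last term equals $-\frac{d}{dt}\big(\tilde\theta^\top\Gamma^{-1}\tilde\theta\big)$. Hence
$$\dot V\le-2\lambda E. \tag{13}$$
Together with (2), this proves stability and bounds $\tilde\theta$, $x$ and $\mu(1)$. The last term of (12) is therefore at most some constant $C>0$, so $\dot E\le C$ and
$$\frac{d}{dt}\Big(E^2+\frac C\lambda V\Big)\le2CE-2CE=0. \tag{14}$$
The functions $V$ and $E^2+(C/\lambda)V$ are nonnegative and nonincreasing, so both converge. Hence $E$ converges. A positive limit would drive $V$ to $-\infty$ by (13). Thus $E\to0$, and $x-x_d\to0$ by (2). ∎

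*Proof of Corollary 1.* The added input contributes $-2\kappa\sum_iy_i^2\|\varphi_i\|^2\le0$ to the right side of (12). So (13) still holds, and it gives $\bar\theta^{\,2}\le\|\Gamma\|V(0)$. For each $i$,
$$2y_i\varphi_i^\top\tilde\theta-2\kappa y_i^2\|\varphi_i\|^2\le\frac{\|\tilde\theta\|^2}{2\kappa}.$$
Therefore $\dot E\le-2\lambda E+C$ with $C=m\bar\theta^{\,2}/(2\kappa)$. Integrating gives (9). Since $\dot E\le C$, convergence follows from (13) and (14) without any bound on $x$. ∎

*Proof of Theorem 2.* Append $\hat\theta$ to $z$ in the proof of Lemma 1. Formula (4) then gains the term $\sum_i\dot{\hat\theta}_i\int_0^1\gamma_s^\top(\partial M/\partial\vartheta_i)\gamma_s\,ds$. The closed loop is
$$\dot x=\big[f-\varrho^\top\hat\theta+Bu_{ccm}\big]+\varrho^\top\tilde\theta+\sum_i\dot{\hat\theta}_i\ell_ib_{k(i)} .$$
Using (6) for the estimated model gives
$$\dot E\le-2\lambda E+2\mu(1)^\top\varrho^\top\tilde\theta+\sum_i\dot{\hat\theta}_iR_i,\qquad R_i=\int_0^1\gamma_s^\top\frac{\partial M}{\partial\vartheta_i}\gamma_s\,ds+2y_{k(i)}\ell_i . \tag{15}$$
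By (10), it follows that $\dot V\le-2\lambda E+\sum_i\dot{\hat\theta}_iR_i$.

(a) While $V\le1$, the estimate and the geodesic stay in fixed bounded sets. By (2) and Assumption 3, $\dot{\hat\theta}$, $y$ and $\ell_i$ are then $O(\sqrt E)$, and $R_i=O(E)$; a similar bound on the parameter derivative is used in [13]. So $\dot V\le-2\lambda E+cE^{3/2}$ for a constant $c>0$.

Put $\varepsilon=\min\{1,\lambda^2/c^2\}$. Then $\dot V\le-\lambda E$ while $V\le\varepsilon$, so a solution with $V(0)<\varepsilon$ never reaches $V=\varepsilon$. Along such a solution, (15) gives $\dot E\le C$. The proof of Theorem 1 now applies from (13) onward, with $\lambda/2$ in place of $\lambda$.

(b) By (11) and Lemma 2(a), the integrand in $R_i$ is
$$-2\big(\mu^\top b_{k(i)}\big)\,r_i\gamma_s=-2y_{k(i)}\,r_i\gamma_s .$$
Hence $R_i=0$ and (13) holds. This bounds $\hat\theta$, so (2) holds with fixed constants along the solution. The proof of Theorem 1 applies from (13) onward, with (15) in place of (12). ∎
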